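\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbM}{\mathbb{M}}

\begin{document}

\title{Local Minima of Spherical Principal Component Analysis\\ Lose at Most One Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical Principal Component Analysis (PCA) approximates a data matrix by $UV$, where $U$ has $r$ orthonormal columns and $V$ has unit columns. Liu, Li, Wang and Tang proved that their alternating method converges to a critical point at a rate that is at least sub-linear, with no guarantee on the quality of that point. We prove that for every data matrix, every $r\ge2$ and almost every initialization, the limit of the same method is at least as good as the \emph{global} optimum with $r-1$ components. So is every second-order critical point. For almost every data matrix the convergence is linear. With one additional rotation step per iteration, the same level is reached from every initialization, up to an error of $15/\sqrt{k}$ per normalized data point after $k$ iterations, in all dimensions. Exact examples show that the bound on the limit is sharp, and that the linear rate fails for some data.
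\end{abstract}

\section{Introduction}
For data such as documents, the direction of a vector is often more informative than its length. Spherical PCA \cite{liu} reduces the dimension of such data while keeping all low-dimensional representatives on a unit sphere, where angles and Euclidean distances determine each other.

Let $X=[x_1\cdots x_n]\in\R^{m\times n}$, and define
\[
\bbU=\{U\in\R^{m\times r}:U^\top U=I\},\qquad
\bbV=\{V=[v_1\cdots v_n]\in\R^{r\times n}:\|v_j\|=1\ \forall j\}.
\]
The problem has two equivalent formulations.
\begin{itemize}
\item The factorization form minimizes over $\bbM=\bbU\times\bbV$ the function
\begin{equation}\label{eq:h}
h(U,V)=\|X-UV\|_F^2=c_0-2\langle X,UV\rangle,\qquad c_0=\|X\|_F^2+n .
\end{equation}
\item The projection form maximizes over $\bbU$ the function
\begin{equation}\label{eq:F}
F(U)=\sum_{j=1}^n\|U^\top x_j\| .
\end{equation}
It is also known as $\ell_{2,1}$-norm PCA \cite{nie}.
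\end{itemize}
Indeed, $\min_V h(U,V)=c_0-2F(U)$. We write $h_p^*$ and $F_p^*$ for the global optima with $p$ components, so that $h_p^*=c_0-2F_p^*$.

The main theorem of Liu, Li, Wang and Tang \cite[Theorems 4.1--4.3]{liu} concerns an alternating linearized method, recalled below as Algorithm~\ref{alg:1}. It states that the iterates converge to a critical point, at a rate that depends on an unknown Kurdyka--\L ojasiewicz (KL) exponent. We strengthen both conclusions for $2\le r<m$. From almost every initialization, the limit $W^\star=(U^\star,V^\star)$ satisfies
\begin{equation}\label{eq:main}
h_r^*\le h(W^\star)\le h_{r-1}^*,\qquad F(U^\star)\ge\sqrt{1-1/r}\;F_r^*,
\end{equation}
with no assumption on $X$ (Theorem~\ref{thm:main}). For almost every $X$ with $n\ge r$ the rate is linear (Theorem~\ref{thm:rate}). We also give a variant of the method with a dimension-free iteration bound (Theorem~\ref{thm:iter}).

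\section{Motivation}
Criticality alone says little about a nonconvex problem. Take $r=1$ and the two points $(\varepsilon,\pm1)$ with $\varepsilon>0$ small. Then $F(u)=2\max(\varepsilon|u_1|,|u_2|)$ has a strict local maximum of value $2\varepsilon$, while $F_1^*=2$. In general $F_1^*$ is NP-hard to approximate within a factor $\sqrt{2/\pi}+\varepsilon$ \cite{brs}. When $r\ge2$, however, each $v_j$ has $r-1$ directions in which it can follow a rotation of $U$. We show that this freedom excludes poor local solutions.

Earlier results do not cover this question. Naor, Regev and Vidick \cite{nrv} approximate \eqref{eq:F} within any factor below $1/(2\sqrt2)$ by rounding a semidefinite program, which gives no information on local solutions. Linear convergence to critical points is known for $\ell_1$-norm variants of PCA \cite{wls,zws}, which include the case $r=1$. Local linear convergence to an optimal subspace is known for smooth convex losses under strict complementarity \cite{gf}. The closest result we know is due to Mei, Misiakiewicz, Montanari and Oliveira \cite{mmmo}. For a \emph{linear} function of the Gram matrix of unit vectors in $\R^r$, they show that second-order critical points miss the semidefinite optimum by at most a fraction $1/(r-1)$ of the range of the objective. We borrow their idea of averaging the Hessian over random directions. Here the directions must also respect the orthogonality of $U$, and the outcome is a comparison between two ranks with no loss in the objective.

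We compare with a benchmark that is stronger than $h^*_{r-1}$. Define the convex relaxation
\begin{equation}\label{eq:Phi}
\Phi_p=\max\Big\{\sum_j\|Y^{1/2}x_j\|:\ 0\preceq Y\preceq I,\ \tr Y\le p\Big\},\qquad
\underline h_{\,p}=c_0-2\Phi_p .
\end{equation}
\begin{remark}
For $r-1\le p\le m$, any orthogonal projection of rank $p$, multiplied by $(r-1)/p$, is feasible for $\Phi_{r-1}$. Hence
\begin{equation}\label{eq:scale}
\Phi_{r-1}\ge\sqrt{(r-1)/p}\;F_p^*,\qquad\text{and in particular}\qquad \underline h_{\,r-1}\le h^*_{r-1}.
\end{equation}
The relaxation appears only in the analysis. Neither algorithm solves it.
\end{remark}

\section{Formulation And Algorithm}
From now on $2\le r<m$. The set $\bbM$ is a compact connected analytic manifold. Gradients, Hessians and null sets refer to its Riemannian structure, and $\mathcal P_U,\mathcal P_V$ are the projections onto the tangent spaces of $\bbU,\bbV$. We write $\|\cdot\|_*$ for the nuclear norm and put $S=\sum_j\|x_j\|$. Given $U$, let $\widehat V(U)\in\bbV$ have columns $\hat v_j$ with $U^\top x_j=\|U^\top x_j\|\hat v_j$. Then
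\begin{equation}\label{eq:split}
h(U,V)=c_0-2F(U)+\sum_j\|U^\top x_j\|\,\|v_j-\hat v_j\|^2 .
\end{equation}
The function $h$ is constant on each \emph{orbit} $\{(UR,R^\top V):R\in O(r)\}$, and $F$ is a function on the Grassmannian of $r$-dimensional subspaces.

\subsection{Objective Function with Proximal Term}
We assume throughout that
\begin{equation}\label{eq:step}
\lambda>2,\qquad\mu>2n .
\end{equation}
These are the blockwise thresholds of Bolte, Sabach and Teboulle \cite{bst}. They include the range $\lambda,\mu>2(r+n+\sqrt{rn}+\|X\|_F)$ treated in \cite{liu}. Put $D(V)=\mu I-2VV^\top\succeq(\mu-2n)I$. One iteration of the method of \cite{liu} sends $W=(U,V)$ to $W^+=(U^+,V^+)$, where
\begin{equation}\label{eq:update}
\begin{aligned}
U^+&\in\argmax_{U'\in\bbU}\langle U',M\rangle,& M&=2XV^\top+UD(V),\\
v_j^+&\in\argmax_{\|v\|=1}\langle v,q_j\rangle,& q_j&=2(U^+)^\top x_j+(\lambda-2)v_j .
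\end{aligned}
\end{equation}
Thus $U^+=M(M^\top M)^{-1/2}$ and $v_j^+=q_j/\|q_j\|$ whenever these are defined. Otherwise ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{Alternating linearized minimization \cite{liu}}\label{alg:1}
\begin{algorithmic}
\STATE {\bf Input:} $X$, $r$, $\lambda$, $\mu$ and $W(0)\in\bbM$
\STATE {\bf for} $k=1,2,\dots$: compute $W(k)=W(k-1)^+$ by \eqref{eq:update}
\end{algorithmic}
\end{algorithm}

By \eqref{eq:h} and the constraints, the update is equivalent to
\begin{equation}\label{eq:prox}
\begin{aligned}
U^+&\in\argmin_{U'\in\bbU}\ h(U',V)+\tfrac12\|(U'-U)D(V)^{1/2}\|_F^2,\\
V^+&\in\argmin_{V'\in\bbV}\ h(U^+,V')+\tfrac{\lambda-2}{2}\|V'-V\|_F^2 .
\end{aligned}
\end{equation}
The first-order conditions of these problems are
\begin{equation}\label{eq:foc}
\begin{aligned}
\grad_Uh(U^+,V)+\mathcal P_{U^+}[(U^+-U)D(V)]&=0,\\
\grad_Vh(U^+,V^+)+(\lambda-2)\mathcal P_{V^+}[V^+-V]&=0 .
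\end{aligned}
\end{equation}
From \eqref{eq:prox}, \eqref{eq:foc} and compactness we get constants $c_1,c_2>0$ with
\begin{equation}\label{eq:descent}
h(W)-h(W^+)\ge c_1\|W^+-W\|_F^2,\qquad \|\grad h(W^+)\|_F\le c_2\|W^+-W\|_F .
\end{equation}

\subsection{Proposed Algorithm}
The following lemma underlies all our bounds on the objective. It produces a direction whose curvature accounts for the gap to the relaxation with $r-1$ components.

\begin{lemma}\label{lem:key}
Let $U\in\bbU$. For finitely many $j$, let $d_j>0$, let $v_j\in\R^r$ be unit vectors, and let $b_j\in\R^m$ satisfy $U^\top b_j=0$. Put
\[
y_j=d_jUv_j+b_j,\qquad E=\sum_jb_jv_j^\top,\qquad
Q(Z)=\sum_j\Big(\frac{\|Z^\top b_j\|^2-(b_j^\top Zv_j)^2}{d_j}-d_j\|Zv_j\|^2\Big).
\]
There is $Z\in\R^{m\times r}$ such that $U^\top Z=0$, $Z^\top Z$ is an orthogonal projection, and
\[
\sum_j\|Y^{1/2}y_j\|\le\sum_jd_j+\tfrac12\|E\|_*+Q(Z)
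\qquad\text{whenever } 0\preceq Y\preceq I,\ \tr Y\le r-1 .
\]
\end{lemma}
\begin{proof}
Let $A=\sum_jd_jv_jv_j^\top$ and $B=\sum_jb_jb_j^\top/d_j$. Then $\tr A=\sum_jd_j$ and
\[
\sum_jy_jy_j^\top/d_j=(UAU^\top+B)+(UE^\top+EU^\top).
\]
Since $U^\top E=0$, the positive eigenvalues of $UE^\top+EU^\top$ are the nonzero singular values of $E$. Its inner product with $Y$ is therefore at most $\|E\|_*$.

Let $\alpha_0\le\dots\le\alpha_{r-1}$ be the eigenvalues of $A$, with orthonormal eigenvectors $z_i$. Let $\beta_1\ge\dots\ge\beta_{m-r}$ be those of $B$ on $\ker U^\top$, with orthonormal eigenvectors $w_i$. Together they form the spectrum of $UAU^\top+B\succeq0$. The inner product of this matrix with $Y$ is at most the sum of its $r-1$ largest eigenvalues. For some $0\le l\le r-1$ these are $\beta_1,\dots,\beta_l$ and $\alpha_{l+1},\dots,\alpha_{r-1}$. Their sum is $\tr A+\Delta$, where
\[
\Delta=\sum_{i=1}^l\beta_i-\sum_{i=0}^l\alpha_i .
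\]
Summing the inequalities $2\|Y^{1/2}y_j\|\le d_j+y_j^\top Yy_j/d_j$ gives
\[
\sum_j\|Y^{1/2}y_j\|\le\sum_jd_j+\tfrac12\|E\|_*+\tfrac12\Delta .
\]

It remains to find $Z$ with $Q(Z)\ge\Delta/2$. If $\Delta\le0$, take $Z=0$. Otherwise $l\ge1$. Choose independent uniform signs $\epsilon_i$ and an independent uniform shift $s\in\{0,\dots,l\}$, and set
\[
Z=\sum_{i=1}^l\epsilon_iw_iz_{i+s}^\top,\qquad\text{with $i+s$ taken modulo $l+1$.}
\]
Then $U^\top Z=0$, $Z^\top Z$ is a projection, and $\sum_j\|Z^\top b_j\|^2/d_j=\sum_{i=1}^l\beta_i$. Moreover,
\begin{align*}
\mathbb E\sum_j\frac{(b_j^\top Zv_j)^2}{d_j}
&=\sum_j\sum_{i=1}^l\frac{(w_i^\top b_j)^2}{d_j}\cdot\frac1{l+1}\sum_{i'=0}^l(z_{i'}^\top v_j)^2\le\frac1{l+1}\sum_{i=1}^l\beta_i,\\
\mathbb E\sum_jd_j\|Zv_j\|^2&=\mathbb E\sum_{i=1}^l\alpha_{i+s}=\frac l{l+1}\sum_{i=0}^l\alpha_i .
\end{align*}
Hence $\mathbb E\,Q(Z)\ge\frac l{l+1}\Delta\ge\Delta/2$, and some outcome has the required property.
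\end{proof}

The matrix $Z$ can be found deterministically. For a fixed shift, the signs enter $Q$ only through $-\|\sum_i\epsilon_if_i\|^2$, where $(f_i)_j=(w_i^\top b_j)(z_{i+s}^\top v_j)/\sqrt{d_j}$. Choose each $\epsilon_if_i$ to have a nonpositive inner product with the sum of its predecessors. This does at least as well as random signs. Then keep the best shift. The cost is two symmetric eigendecompositions and $O(m^2n)$ further operations.

We now define the \emph{rotation step} at $U\in\bbU$ with parameter $\eta\in(0,1]$. Apply Lemma~\ref{lem:key} to the indices with $x_j\neq0$, taking
\begin{equation}\label{eq:data}
v_j=\hat v_j,\qquad b_j=(I-UU^\top)x_j,\qquad d_j=\|U^\top x_j\|+\eta\|x_j\| .
\end{equation}
Form three points of $\bbU$,
\begin{equation}\label{eq:cand}
U_\pm=U(I-\eta^2Z^\top Z)^{1/2}\pm\eta Z,\qquad U_0\in\argmax_{U'\in\bbU}\langle U',X\widehat V(U)^\top\rangle,
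\end{equation}
and return one with the largest value of $F$. The point $U_0$ is the usual exact alternating update, as in \cite{nie}.

\begin{algorithm}[h]
\caption{Alternating linearized minimization with rotations}\label{alg:2}
\begin{algorithmic}
\STATE {\bf Input:} $X$, $r$, $\lambda$, $\mu$ and $W(0)\in\bbM$
\STATE {\bf for} $k=1,2,\dots$
\STATE \qquad Compute $(U,V)=W(k-1)^+$ by \eqref{eq:update}
\STATE \qquad Let $U(k)$ be the result of the rotation step at $U$ with $\eta_k=\sqrt{3/(k+2)}$
\STATE \qquad Set $V(k)=\widehat V(U(k))$
\STATE {\bf end}
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We first describe the \emph{second-order critical points}, that is, the points of $\bbM$ at which the gradient of $h$ vanishes and its Hessian is positive semidefinite. They include all local minimizers.

\begin{proposition}\label{prop:land}
Let $X$ be arbitrary and let $(U,V)$ be a second-order critical point. For every $x_j\ne0$ we have $U^\top x_j\ne0$ and $v_j=\hat v_j$. Furthermore,
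\[
F(U)\ge\Phi_{r-1},\qquad h(U,V)\le\underline h_{\,r-1}.
\]
If $\rank X\ge r$, then $\rank(U^\top X)=r$.
\end{proposition}
\begin{proof}
Zero columns do not affect $\langle X,UV\rangle$, so we omit them from all sums. Let $b_j=(I-UU^\top)x_j$. Criticality gives $U^\top x_j=t_jv_j$ with $t_j\in\R$, and $E=\sum_jb_jv_j^\top=0$. For $U^\top Z=0$ and $\zeta_j\perp v_j$, consider the curves
\[
U(s)=(U+sZ)(I+s^2Z^\top Z)^{-1/2},\qquad v_j(s)=\frac{v_j+s\zeta_j}{\|v_j+s\zeta_j\|}.
\]
The second derivative of $\langle X,U(s)V(s)\rangle$ at $0$ is nonpositive, which reads
\begin{equation}\label{eq:soc}
\sum_j\big(2b_j^\top Z\zeta_j-t_j\|Zv_j\|^2-t_j\|\zeta_j\|^2\big)\le0 .
\end{equation}
Since $r\ge2$, there is a unit vector $\zeta\perp v_j$. Taking $Z=0$, $\zeta_j=\zeta$ and all other $\zeta_i=0$ shows that $t_j\ge0$. If $t_j=0$, then $b_j=x_j\neq0$, and the choice $Z=b_j\zeta^\top$, $\zeta_j=\tau\zeta$ violates \eqref{eq:soc} for large $\tau$. Thus $t_j>0$ and $v_j=\hat v_j$.

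Now take $\zeta_j=(I-v_jv_j^\top)Z^\top b_j/t_j$ for all $j$. With $d_j=t_j$ in Lemma~\ref{lem:key}, inequality \eqref{eq:soc} becomes
\begin{equation}\label{eq:Qneg}
Q(Z)\le0\qquad\text{whenever }U^\top Z=0 .
\end{equation}
Here $y_j=x_j$ and $E=0$, so the lemma gives $\Phi_{r-1}\le\sum_jt_j=F(U)$. The bound on $h$ follows from \eqref{eq:split}.

Finally, suppose that $z^\top U^\top X=0$ for a unit vector $z$. Then $z\perp v_j$ for all $j$. For $w\in\ker U^\top$, \eqref{eq:Qneg} gives $Q(wz^\top)=\sum_j(w^\top b_j)^2/t_j\le0$. Hence all $b_j$ vanish, and $X=UU^\top X$ has rank less than $r$.
\end{proof}

\begin{remark}\label{rem:hess}
Suppose that all $U^\top x_j$ are nonzero, and take the data \eqref{eq:data} with $\eta=0$. Expanding $F(U(s))$ gives $F(U)+s\langle E,Z\rangle+\frac{s^2}{2}Q(Z)+O(s^3)$. Thus $E$ is the gradient of $F$ on the Grassmannian, and at a critical point $Q$ is its Hessian.
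\end{remark}

The main result states that the unmodified method finds such a point.

\begin{theorem}[Sequence convergence with a global guarantee]\label{thm:main}
Let $X\in\R^{m\times n}$ be arbitrary, let $2\le r<m$, and assume \eqref{eq:step}. For almost every $W(0)\in\bbM$, the sequence of Algorithm~\ref{alg:1} converges to a point $W^\star=(U^\star,V^\star)$ with the following properties.
\begin{itemize}
\item[(P1):] $W^\star$ is a second-order critical point.
\item[(P2):] $h(W^\star)\le\underline h_{\,r-1}\le h^*_{r-1}$.
\item[(P3):] $F(U^\star)\ge\sqrt{(r-1)/p}\;F_p^*$ for every $p$ with $r-1\le p\le m$.
\end{itemize}
\end{theorem}

The proof of (P1) follows the stable-manifold strategy of Lee et al.\ \cite{lee}, which Li, Zhu and Tang \cite{lzt} applied to unconstrained alternating minimization. As in Mu\c{s}at and Boumal \cite{mb}, we need the update to be a local diffeomorphism only almost everywhere. A further difficulty is that \eqref{eq:update} can be multivalued, even at a limit point. We therefore run the iteration backwards near the limit. Three lemmas carry this out.

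\begin{lemma}\label{lem:null}
Let $\mathcal N\subset\bbM$ be a null set. For almost every $W(0)$, no iterate of Algorithm~\ref{alg:1} lies in $\mathcal N$, however ties are broken.
\end{lemma}
\begin{proof}
We show that each half-step, $(U,V)\mapsto(U^+,V)$ and $(U^+,V)\mapsto(U^+,V^+)$, is single-valued and a local diffeomorphism on an open set of full measure. Preimages of null sets are then null, and the lemma follows by a countable union. Both differentials are block triangular. By Fubini's theorem, it suffices to treat the updated block for almost every value of the other block.

The second half-step acts on each column by $v\mapsto(v+a)/\|v+a\|$, where $a=2(U^+)^\top x_j/(\lambda-2)$. If $1+a^\top v\ne0$, then $v+a$ is nonzero and is not tangent to the sphere at $v$. The differential is then invertible. The condition fails only on a null subset of the sphere, because $r\ge2$.

For the first half-step put $C=2XV^\top$, $D=D(V)$ and $J=-CD^{-1}$, so that $M=(U-J)D$. The matrix $J^\top J-I$ is analytic on the connected manifold $\bbV$, and it is nonzero when $V$ has rank one. So $J^\top J\ne I$ for almost every $V$. Fix such a $V$.

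The matrix $M$ is rank deficient exactly when $Uy=Jy$ for a unit vector $y$. Such vectors satisfy $\|Jy\|=1$, so they lie in an algebraic set of dimension at most $r-2$. For each of them, $\{U\in\bbU:Uy=Jy\}$ has codimension $m-1$. Hence the $U$ with $\rank M<r$ form a closed semi-algebraic set of codimension at least $m-r+1\ge2$. Its complement is connected and has full measure, and $U\mapsto U^+$ is analytic there. It is therefore enough to find one point of the complement with invertible differential.

Take a polar decomposition $C=U_1C_1$ with $U_1\in\bbU$ and $C_1\succeq0$. At $U=U_1$ we have $M=U_1(C_1+D)$, which has full rank, and $U^+=U_1$. Let a tangent vector $\xi$ lie in the kernel of the differential. Differentiating $M=U^+(M^\top M)^{1/2}$ shows that $\xi D=U_1T$ with $T$ symmetric. Thus $\xi=U_1\Omega$ with $\Omega D$ symmetric, and $\Omega$ is skew because $\xi$ is tangent. This gives $\Omega D+D\Omega=0$. Since $D\succ0$, we conclude that $\Omega=0$.
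\end{proof}

\begin{lemma}\label{lem:back}
Let $W^\star$ be the limit of a sequence of Algorithm~\ref{alg:1}, and let $H$ be the Hessian of $h$ there. There is a smooth map $G$ near $W^\star$, fixing $W^\star$, such that $W=G(W^+)$ whenever consecutive iterates $W,W^+$ are both close to $W^\star$. Its differential $L$ at $W^\star$ is the identity on $\ker H$. If $H$ is not positive semidefinite, then $L$ has an eigenvalue in $[0,1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:descent}, $W^\star$ is critical. Split $H$ into blocks $H_{ab}$ according to $(U,V)$. On the two tangent spaces define $D_1\xi=\mathcal P_{U^\star}[\xi D(V^\star)]$ and $D_2=(\lambda-2)I$. Both are self-adjoint and positive definite. Project the equations \eqref{eq:foc} onto the tangent space at $W^\star$. Their derivative at $(W,W^+)=(W^\star,W^\star)$ in the direction $(z,z^+)$ is
\[
(H+N)z^+-Nz,\qquad N=\begin{bmatrix}D_1&-H_{12}\\0&D_2\end{bmatrix}.
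\]
Since $N$ is invertible, the implicit function theorem provides $G$, with $L=I+N^{-1}H$.

For $\theta\in[0,1]$ consider the symmetric matrix
\[
K(\theta)=\begin{bmatrix}H_{11}+(1-\theta)D_1&\sqrt\theta\,H_{12}\\ \sqrt\theta\,H_{21}&H_{22}+(1-\theta)D_2\end{bmatrix}.
\]
The matrix $N(L-\theta I)=H+(1-\theta)N$ has the same diagonal blocks, and its off-diagonal blocks are $\theta H_{12}$ and $H_{21}$. So the two matrices have the same determinant. Passing to the limit in \eqref{eq:prox} shows that $U^\star$ and $V^\star$ solve the subproblems centered at $W^\star$. The Hessians of those subproblems are $H_{11}+D_1$ and $H_{22}+D_2$, so $K(0)\succeq0$. If $K(1)=H$ has a negative eigenvalue, the smallest eigenvalue of $K(\theta)$ vanishes at some $\theta\in[0,1)$. This $\theta$ is an eigenvalue of $L$.
\end{proof}

The third lemma is the classical cone argument, in a form that allows $L$ to be singular.

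\begin{lemma}\label{lem:cone}
Let $G$ be a $C^1$ map near $0\in\R^d$ with $G(0)=0$, and let $\vartheta\ge1$. Suppose that its differential $L$ at $0$ has exactly $\nu$ eigenvalues of modulus less than $\vartheta$, counted with multiplicity. There is a neighborhood $\mathcal O$ of $0$ with the following property. The initial points of all sequences in $\mathcal O$ with $z_k=G(z_{k+1})$ and $\sup_k\vartheta^k\|z_k\|<\infty$ lie in a Lipschitz graph of codimension $\nu$.
\end{lemma}
\begin{proof}
Split $\R^d=\mathcal E_1\oplus\mathcal E_2$ into the invariant subspaces of these $\nu$ eigenvalues and of the others. Choose $0<\rho_1<\rho_2<\vartheta$ and norms with $|Lz|\le\rho_1|z|$ on $\mathcal E_1$ and $|Lz|\ge\rho_2|z|$ on $\mathcal E_2$. Give $\R^d$ the maximum of the two norms. Let $\mathcal O$ be a ball on which $G-L$ is $\frac{\rho_2-\rho_1}{2}$-Lipschitz, and put $\omega=\frac{\rho_1+\rho_2}{2}$.

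Write the difference of two such sequences as $(e_k,f_k)\in\mathcal E_1\oplus\mathcal E_2$. Then $|e_k|\le\omega\max(|e_{k+1}|,|f_{k+1}|)$. If $|f_{k+1}|\ge|e_{k+1}|$, we also have $|f_k|\ge\omega|f_{k+1}|\ge|e_k|$. So $|e_0|>|f_0|$ would imply $|e_k|>|f_k|$ for all $k$, and then $|e_0|\le\omega^k|e_k|=O((\omega/\vartheta)^k)$. This forces $e_0=0$, a contradiction. Hence $|e_0|\le|f_0|$, which is the graph property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a semi-algebraic function on a compact semi-algebraic manifold, every sequence satisfying the two inequalities \eqref{eq:descent} converges to a critical point \cite[Theorem 2.9]{abs}. This is also the argument used in \cite{liu}.
\begin{itemize}
\item {\bf Showing (P1):} Let $\mathcal S$ be the set of all possible limits at which the Hessian is not positive semidefinite. At each point of $\mathcal S$, apply Lemma~\ref{lem:back}, and then Lemma~\ref{lem:cone} in a chart with $\vartheta=1$, where $\nu\ge1$. We obtain an open neighborhood such that the starting points of the runs that stay in it form a null set. Countably many of these neighborhoods cover $\mathcal S$. Let $\mathcal N$ be the union of their null sets. A run that converges to a point of $\mathcal S$ eventually stays in one of these neighborhoods, so one of its iterates lies in $\mathcal N$. Lemma~\ref{lem:null} excludes this for almost every $W(0)$.
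\item {\bf Showing (P2) and (P3):} Combine (P1) with Proposition~\ref{prop:land} and \eqref{eq:scale}.\qedhere
\end{itemize}
\end{proof}

We next determine the rate for generic data. Deriving a linear rate from generic nondegeneracy is the approach of Hu and Ye \cite{hy} for orthogonal tensor approximation. Since spherical PCA is usually applied to normalized data, we allow the column norms to be fixed in advance.

\begin{theorem}[Convergence rate]\label{thm:rate}
Let $n\ge r$. Let $\mathcal X$ be either $\R^{m\times n}$ or the manifold of matrices with prescribed positive column norms. For almost every $X\in\mathcal X$, all $\lambda,\mu$ as in \eqref{eq:step}, and almost every $W(0)$, the limit $W^\star$ of Algorithm~\ref{alg:1} is a local minimizer of $h$, strict up to its orbit, and
\[
\|W(k)-W^\star\|_F=O(\rho^k)\qquad\text{for some }\rho<1 .
\]
\end{theorem}
\begin{proof}
Consider the open set of pairs $(X,\operatorname{range}U)$ with all $U^\top x_j\ne0$ and $\rank(U^\top X)=r$. On this set $F$ is smooth, with gradient $E=\sum_jb_j\hat v_j^\top$ by Remark~\ref{rem:hess}. Write
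\[
x_j=\sqrt{\|x_j\|^2-\|b_j\|^2}\;U\hat v_j+b_j .
\]
Because $\|b_j\|<\|x_j\|$, we can vary each $b_j$ freely in $\ker U^\top$ while keeping $U$, $\hat v_j$ and $\|x_j\|$ fixed. The $\hat v_j$ span $\R^r$, so the derivative of $E$ with respect to $X\in\mathcal X$ is onto. The zeros of the gradient thus form a manifold of dimension $\dim\mathcal X$. By Sard's theorem, almost every $X$ is a regular value of its projection to $\mathcal X$. For such $X$, all critical points of $F$ in the open set are nondegenerate. Almost every $X$ also has nonzero columns and rank at least $r$.

Fix such an $X$ and a run whose limit satisfies (P1). By Proposition~\ref{prop:land}, $(X,\operatorname{range}U^\star)$ belongs to the open set. By \eqref{eq:Qneg} and nondegeneracy, the Hessian of $F$ there is negative definite. Together with \eqref{eq:split}, this proves the claim on local minimality.

Below, $C$ denotes constants that may change between occurrences. For $W$ near $W^\star$ we have $F(U^\star)-F(U)\le C\|E\|_F^2$, where $E=(I-UU^\top)X\widehat V(U)^\top$. We also have
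\[
\|\grad_{v_j}h\|=2\|U^\top x_j\|\sin\angle(v_j,\hat v_j),\qquad
\|\grad_Uh\|_F\ge2\|(I-UU^\top)XV^\top\|_F .
\]
The first relation gives $\|V-\widehat V(U)\|_F\le C\|\grad h\|_F$. The second then gives $\|E\|_F\le C\|\grad h\|_F$. By \eqref{eq:split},
\[
h(W)-h(W^\star)\le C\|\grad h(W)\|_F^2 ,
\]
so the KL exponent is $1/2$. Put $e_k=h(W(k))-h(W^\star)\ge0$. For large $k$, \eqref{eq:descent} yields $e_{k+1}\le C(e_k-e_{k+1})$, so $e_k$ decays geometrically. Summing $\|W(k+1)-W(k)\|_F\le\sqrt{e_k/c_1}$ finishes the proof.
\end{proof}

The constants in Theorem~\ref{thm:rate} depend on the data and the run. With the rotation step we obtain an explicit bound, without exceptional data or initial points.

\begin{theorem}[Iteration bound]\label{thm:iter}
For every $X$, every $W(0)\in\bbM$ and every $k\ge1$, Algorithm~\ref{alg:2} satisfies
\[
h(W(k))\le\underline h_{\,r-1}+\frac{15\,S}{\sqrt{k+2}} .
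\]
In particular, if all $\|x_j\|=1$, then $h(W(k))/n\le h^*_{r-1}/n+15/\sqrt k$.
\end{theorem}
\begin{proof}
We may assume $S>0$. Consider one rotation step at $U$, with the notation of \eqref{eq:data} and \eqref{eq:cand}, and put $t_j=\|U^\top x_j\|$. Let $\delta S$ be the increase of $F$ in this step. We bound $\|E\|_*$ and $Q(Z)$ in terms of $\delta$.

\emph{The first-order term.} Obtain $E_0$ from $E$ by replacing its nonzero singular values by $1$. Then $U^\top E_0=0$, so $U\cos\phi+E_0\sin\phi$ has spectral norm at most $1$. Its inner product with $X\widehat V(U)^\top$ is $F(U)\cos\phi+\|E\|_*\sin\phi$. Maximizing over $\phi$ gives
\[
F(U_0)\ge\|X\widehat V(U)^\top\|_*\ge\sqrt{F(U)^2+\|E\|_*^2}.
\]
Since $F\le S$, it follows that $\delta\ge0$ and $\|E\|_*^2\le2\delta S^2$.

\emph{The second-order term.} If $\|v\|=1$ and $\|a\|\le d$, then
\[
\|(I-vv^\top)a\|^2=(\|a\|-v^\top a)(\|a\|+v^\top a)\le2d\,(\|a\|-v^\top a).
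\]
Let $\gamma=1-\sqrt{1-\eta^2}$. Apply this inequality with $v=v_j$ and $d=d_j$ to
\[
a=U_\pm^\top x_j=t_j(I-\gamma Z^\top Z)v_j\pm\eta Z^\top b_j,
\]
whose norm is at most $t_j+\eta\|x_j\|=d_j$. Averaging over the two signs removes the cross term and gives
\[
\frac{\|U_+^\top x_j\|+\|U_-^\top x_j\|}{2}\ge t_j-\gamma t_j\|Zv_j\|^2+\eta^2\,\frac{\|Z^\top b_j\|^2-(b_j^\top Zv_j)^2}{2d_j}.
\]
We have $2\gamma=\eta^2+\gamma^2\le\eta^2(1+\eta)$, and hence $2\gamma t_j\le\eta^2d_j$. Summing over $j$ gives $\delta S\ge\eta^2Q(Z)/2$.

\emph{The recursion.} In Lemma~\ref{lem:key} we have $\|y_j-x_j\|=\eta\|x_j\|$ and $\sum_jd_j=F(U)+\eta S$. Therefore
\begin{equation}\label{eq:gap}
g:=\frac{\Phi_{r-1}-F(U)}{S}\le2\eta+\sqrt{\frac\delta2}+\frac{2\delta}{\eta^2}\le\frac{17}{8}\eta+\frac{3\delta}{\eta^2},
\end{equation}
where we used $\sqrt{\delta/2}\le\eta^2/8+\delta/\eta^2$. Put $g_k=(h(W(k))-\underline h_{\,r-1})/(2S)$, and note that $g_0\le2$. In iteration $k$, \eqref{eq:split} and \eqref{eq:descent} give $g\le g_{k-1}$ and $g_k=g-\delta$. Since $3/\eta_k^2=k+2$, inequality \eqref{eq:gap} implies
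\[
(k+2)g_k\le(k+1)g_{k-1}+\tfrac{17}8\eta_k .
\]
Summing, we find $(k+2)g_k\le4+\frac{17\sqrt3}{4}(\sqrt{k+2}-\sqrt2)\le\frac{15}{2}\sqrt{k+2}$, as claimed.
\end{proof}

\section{Examples}
We test the theorems on two kinds of synthetic data that can be analyzed exactly. Both have unit columns. In this section $e_i$ denotes the $i$th coordinate vector.

Both examples use the following observation. Suppose that all $(U^\circ)^\top x_j$ are nonzero, and that the range of $U^\circ$ is a strict local maximizer and an isolated critical point of $F$. Then \emph{Algorithm~\ref{alg:1} converges to the orbit of $W^\circ=(U^\circ,\widehat V(U^\circ))$ from a nonempty open set of initial points.}

Indeed, by \eqref{eq:split} the orbit has a compact neighborhood $\mathcal K$ in which all other points are noncritical and have $h>h(W^\circ)$. On the orbit, with $t_j=\|U^\top x_j\|$, we have $M=U(2\sum_jt_jv_jv_j^\top+D(V))$ and $q_j=(2t_j+\lambda-2)v_j$. So the update fixes the orbit pointwise and is continuous near it. The sets $\{W\in\mathcal K:h(W)<h(W^\circ)+\varepsilon\}$ shrink to the orbit as $\varepsilon\to0$. For small $\varepsilon$ such a set is therefore open and, by \eqref{eq:descent}, invariant. Every run in it converges to a critical point in $\mathcal K$.

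\subsection{Synthetic Data Attaining the Bound}
\begin{proposition}
Let $r\ge2$ and $p\ge r-1$. The constant $\sqrt{(r-1)/p}$ in (P3) cannot be increased. The bound $h(W^\star)\le h^*_{r-1}$ cannot be replaced by $h(W^\star)\le(1-\tau)h^*_{r-1}+\tau h^*_r$ for any $\tau=\tau(r)\in(0,1]$.
\end{proposition}
\begin{proof}
Let $m=r+p$, $0<c<\sqrt{p/(r-1)}$ and $\kappa=(1+c^2)^{-1/2}$. Take the $n=2rp$ unit vectors
\[
\kappa(e_i\pm c\,e_{r+l}),\qquad1\le i\le r,\quad1\le l\le p,
\]
and let $U^\circ=[e_1\cdots e_r]$. In Remark~\ref{rem:hess} we have $E=0$ and
\[
Q(Z)=\kappa\,(2rc^2-2c^2-2p)\|Z\|_F^2<0\qquad\text{for }Z\neq0\text{ with }(U^\circ)^\top Z=0 .
\]
So the orbit of $W^\circ$ attracts an open set. Now $F(U^\circ)=\kappa n$, while the last $p$ coordinates give $F_p^*\ge c\kappa n$. Letting $c\uparrow\sqrt{p/(r-1)}$ proves the first claim.

For the second claim take $p=r-1$. Adding the direction $(e_1+\dots+e_r)/\sqrt r$ to the last $r-1$ coordinates gives $F_r^*\ge\kappa n\sqrt{c^2+1/r}$. Hence
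\[
h(W^\circ)-(1-\tau)h^*_{r-1}-\tau h_r^*\ge2\kappa n\Big((1-\tau)c+\tau\sqrt{c^2+1/r}-1\Big),
\]
which is positive when $c<1$ is close to $1$.
\end{proof}

\subsection{Synthetic Data with a Sub-linear Rate}
\begin{proposition}
Let $m=3$ and $r=2$, and let $X$ have the five columns $e_1,e_1,e_1,\frac12e_2\pm\frac{\sqrt3}2e_3$. For almost every $W(0)$ in a nonempty open set, Algorithm~\ref{alg:1} does not converge at a linear rate.
\end{proposition}
\begin{proof}
Describe a plane near the range of $U^\circ=[e_1\ e_2]$ by its unit normal $w=(w_1,w_2,w_3)$ with $w_3>0$. Then $F=\sum_j\sqrt{1-(w^\top x_j)^2}$ is analytic and even in each of $w_1,w_2$. It equals $3\sqrt{1-w_1^2}+\sqrt{1+3w_1^2}$ when $w_2=0$, and $3+\sqrt{1-w_2^2}$ when $w_1=0$. Hence
\[
F=4-\tfrac32w_1^4-\tfrac12w_2^2+O(w_1^6+w_1^2w_2^2+w_2^4).
\]
The origin is a strict local maximizer and an isolated critical point, so the orbit of $W^\circ$ attracts an open set.

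The Hessian $H$ at $W^\circ$ is positive semidefinite. Its kernel contains the tangent to the orbit. By \eqref{eq:split} it also contains the tangent to a curve $(U,\widehat V(U))$ along which $w_1$ varies and $w_2=0$. By Lemma~\ref{lem:back}, $L$ has the eigenvalue $1$ with multiplicity at least two.

Fix $\vartheta>1$. By Lemma~\ref{lem:cone}, every run converging to $W^\circ$ at rate $O(\vartheta^{-k})$ enters a fixed Lipschitz graph of codimension at least two. The update commutes with the action of $O(2)$, which has dimension one. So every run converging at that rate to any point of the orbit enters the union of the rotated graphs, which is a null set. Apply Lemma~\ref{lem:null} for $\vartheta=1+1/i$, $i=1,2,\dots$.
\end{proof}

\section{Conclusion}
Nonconvexity costs spherical PCA at most one component. On any data, every second-order critical point with $r\ge2$ components is at least as good as the global optimum with $r-1$. The alternating method of Liu, Li, Wang and Tang converges to such a point from almost every initialization, and for generic data it does so linearly. The examples show that the bound is sharp and that the restriction to generic data is needed for the rate. The dimension-free iteration bound is proved for the method with rotation steps. We do not know whether the original method admits a polynomial bound from a random initialization.

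\end{document}
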